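# A short proof of the approximation guarantee for misinformation restriction within time and budget constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** One way to slow misinformation in a social network is to remove some of its nodes. The maximizing misinformation restriction (MMR) problem asks for the best nodes to remove under a budget, when misinformation spreads for $d$ rounds in the linear threshold model. The main theorem of Pham et al. (2018) states that the objective is monotone and submodular, and that the better of the greedy solution and the best single node, computed from exact objective values, is a $(1-1/\sqrt e)$-approximation. We give a short, self-contained proof. Submodularity is read off from a known recursion for activation probabilities. The ratio follows by adding the amounts that the greedy algorithm has spent at two moments: their sum always exceeds the budget, but it would be below the budget if the guarantee failed.

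**Keywords** Approximation algorithm · Misinformation · Linear threshold model · Submodular function · Greedy algorithm

## 1 Introduction

False information can reach many users of an online social network within a few rounds of sharing. Once its sources are known, the operator can contain it by removing or monitoring other accounts. Each intervention has a cost, so the accounts must be chosen with care.

Pham et al. (2018) formalized this task as the MMR problem. Their main result for general networks has two parts: the objective is monotone and submodular (their Theorem 4), and an improved greedy algorithm has ratio $1-1/\sqrt e$ (their Theorem 5). They obtain the first part from the live-edge model, four propositions of Khalil et al. (2014), two lemmas on edge deletion, and a reduction from nodes to edges. For the second part they refer to Khuller et al. (1999), whose argument for this constant has a gap (Zhang et al. 2018). Tang et al. (2021) closed the gap by setting up an auxiliary optimization problem and bounding its optimum.

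In this paper we prove both parts from the definitions, for every network, source set, time limit and budget, and for all nonnegative costs. Our contributions are as follows.

- We derive monotonicity and submodularity directly from the thresholds, with no live-edge graphs and no edge deletion. This part combines known ideas, which are credited below.
- We prove the ratio $1-1/\sqrt e$ by summing one standard inequality twice. The proof needs no auxiliary optimization problem, no interpolation of the greedy run and no case analysis on the costs. This is the new part of the argument. As in the original theorem, the algorithm is assumed to evaluate the objective exactly.

### 1.1 Related work

Kempe et al. (2003) studied the linear threshold (LT) model with uniform random thresholds and showed that it is equivalent to a live-edge model. Venkatramanan and Kumar (2010) derived a recursion for its activation probabilities and expanded it into a sum over simple paths. Our Lemma 1 is the cumulative form of their Lemma 3.1, and Eq. (3) is their expansion. Khalil et al. (2014) proved that the LT spread is supermodular under edge deletion. Nguyen et al. (2017) used the live-edge model, without a time limit, to interpret the removal of edges or nodes as the covering of self-avoiding walks. We use the same coverage interpretation.

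For the combination of the greedy solution with a single element, Wolsey (1982) obtained a ratio of about $0.357$, and Cohen and Katzir (2008) obtained $(e-1)/(2e-1)\approx0.387$. Both fall short of $1-1/\sqrt e\approx0.393$. The closest work to ours is that of Tang et al. (2021). They prove $1-1/\sqrt e$ in their Sect. 6.2 by the method mentioned above, and they prove $0.405$ through a nonlinear program in seven variables. Feldman et al. (2020) raised the bound to $0.427$. Baliga et al. (2026) determined the exact ratio, about $0.42944$, with computer assistance. Our aim is a simple proof of the constant in the MMR theorem, and we do not recover these larger constants.

Our Lemma 2 is the standard greedy inequality; see Feldman et al. (2020, Lemma 4) and Kulik et al. (2021, Lemma 2.2). The idea of following the run until two optimal elements have ceased to fit, and of comparing with the optimum minus the first of them, appears in Tang et al. (2021). What we add is the accounting in Eqs. (6)–(8). We bound the cost of each phase by a linear function of its gain, with coefficients chosen so that the intermediate benefit cancels and nothing is left to optimize.

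### 1.2 Organization

Section 2 defines the model and the problem. Section 3 proves the two parts of the theorem, and Sect. 4 concludes.

## 2 Model and problem definitions

We use the setting of Pham et al. (2018). Table 1 collects the main symbols.

**Table 1** Table of symbols

| Symbol | Description |
|---|---|
| $S,\ d,\ L$ | Source set, time limit and budget |
| $S_t(A)$ | Nodes active after $t$ rounds when $A$ is removed |
| $\pi_t(v,A)$ | Probability that $v\in S_t(A)$ |
| $c(A),\ h(A)$ | Cost and benefit of removing $A$ |
| $A_i,\ x_i,\ y_i$ | Greedy set after $i$ additions, its cost and its benefit |

### 2.1 Diffusion model

Let $G=(V,E,w)$ be a directed graph with $n$ nodes and nonnegative edge weights. We put $w(u,v)=0$ for $(u,v)\notin E$, and we require $\sum_u w(u,v)\le1$ for every $v$. Let $S\subseteq V$ be the set of sources. The nodes draw independent thresholds $\theta_v$, uniform on $(0,1]$.

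Removing a set $A\subseteq V$ deletes its nodes and leaves the remaining weights unchanged. The active sets are then $S_0(A)=S\setminus A$ and, for $t\ge1$,

$$S_t(A)=S_{t-1}(A)\cup\Big\{v\in V\setminus A:\ \sum_{u\in S_{t-1}(A)}w(u,v)\ge\theta_v\Big\}.$$

In the time constraint linear threshold (T-LT) model, the process stops after $d$ rounds. Write $\pi_t(v,A)=\Pr[v\in S_t(A)]$. The *benefit* of $A$ is the decrease in the expected number of active nodes:

$$h(A)=\sum_{v\in V}\big(\pi_d(v,\emptyset)-\pi_d(v,A)\big).\tag{1}$$

### 2.2 Problem definition

Each node $v\in V\setminus S$ has a cost $c(v)\ge0$, and $c(A)=\sum_{v\in A}c(v)$.

**Definition 1** (MMR) Given $G$, $S$, $d$, the costs and a budget $L>0$, maximize $h(A)$ over the sets $A\subseteq V\setminus S$ with $c(A)\le L$.

## 3 Approximation algorithm

We first establish the properties of $h$, and then use them to analyze the algorithm.

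### 3.1 Properties of the benefit function

**Lemma 1** *For $t\ge1$, $A\subseteq V$ and $v\notin S\cup A$,*

$$\pi_t(v,A)=\sum_{u\in V}w(u,v)\,\pi_{t-1}(u,A\cup\{v\}).\tag{2}$$

*Proof* Run the processes for $A$ and for $A\cup\{v\}$ with the same thresholds, and let $W_j=\sum_{u\in S_j(A\cup\{v\})}w(u,v)$. The two processes agree as long as $v$ is inactive in the first. Hence $v$ becomes active in the first round $j\ge1$ with $W_{j-1}\ge\theta_v$, if there is one. Since $W_j$ is nondecreasing in $j$, we have $v\in S_t(A)$ if and only if $\theta_v\le W_{t-1}$. The variable $W_{t-1}$ lies in $[0,1]$ and is independent of $\theta_v$. This event therefore has probability $\mathbb E[W_{t-1}]$, which is the right side of (2). □

**Theorem 1** *In the T-LT model, $h$ is monotone and submodular. That is, for $A\subseteq T\subseteq V$ and $z\in V\setminus T$,*

$$h(A\cup\{z\})-h(A)\ \ge\ h(T\cup\{z\})-h(T)\ \ge\ 0.$$

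*Proof* A *source path* is a simple directed path whose first node, and no other, belongs to $S$. Its weight $w(P)$ is the product of its edge weights, which is $1$ if it has no edges. Let $\mathcal P_t(v)$ be the set of source paths that end at $v$ and have at most $t$ edges. We claim that, for all $t$, $v$ and $A$,

$$\pi_t(v,A)=\sum_{P\in\mathcal P_t(v),\ P\cap A=\emptyset}w(P).\tag{3}$$

If $t=0$ or $v\in S\cup A$, both sides equal $1$ when $v\in S\setminus A$ and $0$ otherwise. In the remaining case, the paths in (3) are exactly those obtained by appending an edge $(u,v)$ to a path in $\mathcal P_{t-1}(u)$ that avoids $A\cup\{v\}$. So (3) follows from (2) by induction on $t$.

By (1) and (3), $h(A)$ is the total weight of the source paths with at most $d$ edges that meet $A$. Thus $h(A\cup\{z\})-h(A)$ is the total weight of those that contain $z$ and avoid $A$. This is nonnegative, and it cannot increase when $A$ grows. □

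### 3.2 Analysis of the improved greedy algorithm

Let $U$ be the set of nodes of $V\setminus S$ that cost at most $L$ and lie within $d$ hops of $S$. A node farther from $S$ is never active during the first $d$ rounds, so removing it has no effect. Hence $U$ contains an optimal solution.

**Algorithm 1:** Improved greedy algorithm (IGA) of Pham et al. (2018)

> **Data:** $G$, $S$, $d$, $c$, $L$.
> **Result:** a set of nodes of cost at most $L$.
>
> 1. Set $A\leftarrow\emptyset$.
> 2. While some $v\in U\setminus A$ satisfies $c(A)+c(v)\le L$, add to $A$ such a node with the largest ratio $\delta(v)=\big(h(A\cup\{v\})-h(A)\big)/c(v)$.
> 3. Return a set of largest benefit among $A$ and the singletons $\{v\}$, $v\in U$.

Ties are broken arbitrarily. A positive gain at zero cost has ratio $+\infty$, and $0/0$ may be given any value. The original description repeatedly takes the remaining node of largest ratio and discards it if it does not fit. It adds the same nodes, because a node that does not fit now will not fit later.

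Let $\emptyset=A_0\subset A_1\subset\dots\subset A_k$ be the successive values of $A$. Put $x_i=c(A_i)$ and $y_i=h(A_i)$. Both sequences start at $0$ and are nondecreasing.

**Lemma 2** *Let $X\subseteq U$ satisfy $h(X)>y_k$. Then there is a first index $j\le k$ such that $x_j+c(v)>L$ for some $v\in X$. Moreover, for every $i<j$,*

$$x_{i+1}-x_i\ \le\ \frac{c(X)}{h(X)-y_i}\,(y_{i+1}-y_i).\tag{4}$$

*Proof* By monotonicity, some $v\in X$ is not in $A_k$. The loop has stopped, so $x_k+c(v)>L$, and $j$ exists.

Let $i<j$, and let $u$ be the node added to $A_i$. We may assume $c(u)>0$, since otherwise (4) is trivial. Every node of $X\setminus A_i$ was eligible when $u$ was chosen. Theorem 1 and the greedy rule give

$$h(X)-y_i\ \le\ h(A_i\cup X)-y_i\ \le\sum_{v\in X\setminus A_i}\big(h(A_i\cup\{v\})-y_i\big)\ \le\ c(X)\,\delta(u).\tag{5}$$

Substituting $\delta(u)=(y_{i+1}-y_i)/(x_{i+1}-x_i)$ yields (4). □

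**Theorem 2** *On every instance of MMR, Algorithm 1, run with exact values of $h$, returns a feasible set whose benefit is at least $1-1/\sqrt e$ times the optimum.*

*Proof* The output is feasible by construction. Put $\alpha=1-1/\sqrt e$, and note that $\alpha<2/5$ because $e<25/9$. Let $O\subseteq U$ be optimal. We may assume $h(O)>0$, and we scale benefits and costs so that $h(O)=L=1$. Suppose that the guarantee fails. Then $y_k<\alpha$, and $h(\{v\})<\alpha$ for every $v\in U$.

Lemma 2 with $X=O$ gives an index $p$ and a node $o\in O$ with $x_p+c(o)>1$. Summing (4) over $i<p$, we obtain

$$x_p\ \le\ \sum_{i<p}\frac{y_{i+1}-y_i}{1-y_i}\ \le\ \int_0^{y_p}\frac{dy}{1-y}\ =\ -\ln(1-y_p)\ \le\ \frac{y_p}{2\alpha}.\tag{6}$$

The last step holds because $-\ln(1-y)$ is convex, vanishes at $y=0$ and equals $1/2$ at $y=\alpha$.

Now take $X=O\setminus\{o\}$. By (6), $c(X)\le1-c(o)<x_p<1/2$. By submodularity, $h(X)-y_i\ge1-h(\{o\})-y_i>1-2\alpha>1/5$ for every $i\le k$. Lemma 2 therefore gives an index $q$ and a node $o'\in X$ with $x_q+c(o')>1$. Since $X\subseteq O$, we have $q\ge p$. Summing (4) over $p\le i<q$, we obtain

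$$x_q-x_p\ \le\ \frac52\,(y_q-y_p)\ \le\ \frac{y_q-y_p}{\alpha}.\tag{7}$$

Adding twice (6) to (7) gives

$$x_p+x_q\ \le\ \frac{y_q}{\alpha}\ <\ 1.\tag{8}$$

But $o$ and $o'$ are distinct nodes of $O$, so $x_p+x_q>2-c(o)-c(o')\ge1$. This is a contradiction. □

*Complexity* Algorithm 1 evaluates $h$ at most $\mathcal O(n^2)$ times. If one evaluation takes time $R$, the running time is $\mathcal O(n^2R)$, as in Pham et al. (2018).

## 4 Conclusion

We proved from the definition of the T-LT model that the MMR objective is monotone and submodular, and that the improved greedy algorithm with exact objective values has ratio $1-1/\sqrt e$. The proofs of Lemma 2 and Theorem 2 use only Theorem 1 and $h(\emptyset)=0$. They therefore give the same ratio for every monotone submodular function that vanishes on the empty set, under a knapsack constraint. This includes the budgeted maximum coverage problem of Khuller et al. (1999).
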